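# THE BEST QUADRATIC ERROR IN THE RELATIVE REGRESSION OVER HILBERT-VALUED DESIGNS OF EXPONENTIAL TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relative regression of a response $Y\in[1,2]$ at a point $x$ of a separable Hilbert space. The first two conditional inverse moments are assumed to have a linear expansion at $x$, with bounded slope and quadratic remainder. If the small ball probability satisfies $\log(1/\phi_x(h))\asymp h^{-\alpha}$, the local linear error $h^4+1/(n\phi_x(h))$ has best order $(\log n)^{-4/\alpha}$. For every design, at almost every such point, we prove that the minimax quadratic error is at least of order $(\log n)^{-4/\alpha}$ if $\alpha<2$, $(\log\log n/\log n)^2$ if $\alpha=2$, and $(\log n)^{-2(\alpha+2)/\alpha^2}$ if $\alpha>2$. Each bound is attained by a design equivalent to a Gaussian measure. In this model, some design therefore allows the local linear order at typical points if and only if $\alpha<2$. Gaussian designs with eigenvalues of order $j^{-1-2/\alpha}$ never do, and we find their exact rate. For Brownian motion it is $(\log n)^{-3/2}$.

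AMS Subject Classification: 62G08, 62G20, 62C20, 62R10.

Key words and phrases: Functional data, local linear estimator, relative error, minimax lower bound, small ball probability, majorizing measures.

## 1. Introduction and Motivations

When a positive quantity $Y$ is predicted from a curve $X$, the error is often measured in relative terms. The number $a$ that minimizes $\mathbb E[((Y-a)/Y)^2\mid X=x]$ is the relative regression

$$R(x)=\frac{g_1(x)}{g_2(x)},\qquad g_\lambda(x)=\mathbb E[Y^{-\lambda}\mid X=x]$$

(Park and Stefanski [16]). Its estimation depends on the law $\mu$ of $X$, called the design, and in particular on the small ball probability $\phi_x(h)=\mathbb P(\|X-x\|\le h)$.

For a Lipschitz regression operator, the functional kernel estimator has a quadratic error of order at most $h^2+1/(n\phi_x(h))$; see [12, 13]. Local linear methods were proposed by Baíllo and Grané [2], Barrientos-Marin et al. [3] and Berlinet et al. [4]. Their aim is the smaller order

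$$h^4+\frac1{n\phi_x(h)}.\tag{1}$$

For the relative regression, the kernel estimator was studied by Demongeot et al. [9]. Bouanani, Rachdi and Rahmani [6] then gave an expansion of order (1) for a local linear estimator.

On the real line, (1) gives the minimax rate over the functions that have a linear expansion at $x$ with quadratic remainder (Fan [11]). In infinite dimension, further conditions have been used. Assumption (H2) of [6] concerns the averages of $g_\lambda$ over the level sets of a locating function $\beta$, so it ties the regression to the design. In [4] there is a condition on $x$, which for Gaussian designs is verified on a set of probability zero. Remark 26 of the preprint of [4] asks whether (1) inherits Fan's minimax property.

Lower bounds in functional regression are due to Mas [14], Chagny and Roche [8] and Meister [15]. In finite dimension, Bertin and Klutchnikoff [5] recently showed how a singular support changes the rate of density estimation over pointwise smoothness classes. To our knowledge, no lower bound larger than (1) has been proved for all designs with a given small ball order.

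We ask how small the error over a class of Fan's type can be at a typical point, if both the estimator and the design may be chosen. Suppose that $X$ is Hilbert-valued, $Y\in[1,2]$ and $\log(1/\phi_x(h))\asymp h^{-\alpha}$. Put $h_n=(\log n)^{-1/\alpha}$. We obtain the following orders at $\mu$-almost every such $x$.

| | $\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| Order (1) with the best bandwidth | $h_n^4$ | $h_n^4$ | $h_n^4$ |
| Lower bound for every design, attained by some design | $h_n^4$ | $h_n^4\log^2(1/h_n)$ | $h_n^{2+4/\alpha}$ |
| Minimax error for a Gaussian design with eigenvalues $\asymp j^{-1-2/\alpha}$ | $h_n^{2+4/(\alpha+2)}$ | $h_n^3$ | $h_n^{2+4/(\alpha+2)}$ |

The second line is the main result. Its lower bound uses nothing about the design except an upper estimate of $\phi_x$. As a consequence, when $\alpha\ge2$, assumption (H2) of [6] fails at almost every such point for some locally affine model, for any locating function allowed there.

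The idea is that $n$ points determine at most $n^2$ directions, and the convex hull of these directions is too thin to approximate a typical curve. The exponent 2 is the one in the Maurey–Carl entropy bound for convex hulls [7]. The critical logarithm comes from Talagrand's majorizing measure theorem [19].

Section 2 defines the model and an estimator. Section 3 states the results and derives them from five lemmas, which are proved in the Appendix.

## 2. The Estimator

Let $\mathfrak F$ be a real, separable, infinite-dimensional Hilbert space. Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathfrak F\times[1,2]$. Put $d_i=\|X_i-x\|$ and, for $a\in\mathbb R^n$,

$$J(a)=\Big\|\sum_{i=1}^n a_i(X_i-x)\Big\|+\sum_{i=1}^n|a_i|d_i^2+\Big(\sum_{i=1}^n a_i^2\Big)^{1/2}.$$

Let $\widehat a$ be the unique minimizer of $J$ subject to $\sum a_i=1$, and let $\Pi$ be the projection of $\mathbb R$ onto $[1/4,1]$. Define

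$$\widetilde R(x)=\frac{\Pi\big(\sum_i\widehat a_iY_i^{-1}\big)}{\Pi\big(\sum_i\widehat a_iY_i^{-2}\big)},\qquad \widehat J_n=\min\{1,J(\widehat a)\}.$$

Exact local linear weights make the first term of $J$ vanish, whereas here it is only penalized. This way of choosing weights goes back to Sacks and Ylvisaker [18]; see also [17]. It requires no knowledge of $\mu$.

### 2.1. Assumptions and notations

Balls $B(x,h)$ are closed. The letters $c,C$ denote positive constants that do not depend on $n$. They may depend on $x$ and $\mu$ unless they are called absolute.

Let $\mathcal P_x$ be the class of conditional laws of $Y\in[1,2]$ given $X$ such that, for $\lambda=1,2$ and some $\theta_\lambda\in\mathfrak F$ with $\|\theta_\lambda\|\le1$,

$$|g_\lambda(z)-g_\lambda(x)-\langle\theta_\lambda,z-x\rangle|\le\|z-x\|^2\quad\text{for all }z\in\mathfrak F .$$

Let $\mathcal P^*\subset\mathcal P_x$ be the class in which $\nabla g_1$ and $\nabla g_2$ are bounded by 1 and 1-Lipschitz on all of $\mathfrak F$. We consider

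$$\mathcal M_n(x)=\inf_{\widehat R}\sup_{\mathcal P_x}\mathbb E\big[(\widehat R-R(x))^2\big],\qquad 
\mathcal M_n^*(x)=\inf_{\widehat R}\sup_{\mathcal P^*}\mathbb E\big[(\widehat R-R(x))^2\mid X_1,\dots,X_n\big].$$

The infima are over all estimators, including those that use $\mu$.

Fix a nonincreasing function $r:[1,\infty)\to(0,\infty)$ that is regularly varying at infinity with index $-1/\alpha$, where $0<\alpha<\infty$. Put $h_n=r(\log n)$. We use the following conditions.

**(A1)** For some $c>0$, $\phi_x(c\,r(t))\le e^{-t}$ for all large $t$.

**(A2)** For some $C>0$, $\phi_x(C\,r(t))\ge e^{-t}$ for all large $t$.

**(A3)** For some $c>0$, $\mathbb P(\|X_1-X_2\|\le c\,r(t))\le e^{-t}$ for all large $t$.

**Remark 1.** Regular variation gives, for all $t\ge1$,

$$r(t)\le C\,r(2t),\qquad \sum_{k\ge0}r(2^kt)\le C\,r(t).\tag{2}$$

In particular, $1/h_n$ is at most a power of $\log n$. Under (A1) and (A2), the infimum of (1) over $h$ has order $h_n^4$. For the upper bound take $h=Cr(\frac12\log n)$. For the lower bound note that (1) is at least 1 when $h\le ch_n$.

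### 2.2. Comments on the assumptions

For $r(t)=t^{-1/\alpha}$, conditions (A1) and (A2) together say that $\log(1/\phi_x(h))\asymp h^{-\alpha}$. A general $r$ allows the logarithmic factors in the exponential-type processes of [13]. Condition (A3) is an averaged form of (A1) and is used only for $\mathcal M_n^*$.

Since $Y\in[1,2]$, all inverse moments are bounded, as in (H5) of [6]. Our lower bounds remain valid for any larger class. Like (H2) of [6], the class $\mathcal P_x$ imposes smoothness at one point only. For the globally smooth class $\mathcal P^*$, our lower bounds concern the error conditional on the covariates. Remark 2 shows that this restriction is necessary.

## 3. Main Results

The results involve two sequences:

$$\varepsilon_n=h_n\int_1^{h_n^{-2}}\frac{r(t\log n)}{\sqrt t}\,dt,\qquad 
\widetilde\varepsilon_n=\inf_{t\ge1}\big\{r(t\log n)+h_n^2\sqrt t\big\}.$$

For $r(t)=t^{-1/\alpha}$, their squares have the orders in the last two lines of the table. In general, both are $O(h_n)$, and

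$$\varepsilon_n\asymp h_n^2\ \text{ if }\alpha<2,\qquad \frac{\varepsilon_n}{h_n^2}\to\infty\ \text{ if }\alpha\ge2,\qquad \frac{\widetilde\varepsilon_n}{h_n^2}\to\infty\ \text{ for all }\alpha.\tag{3}$$

The first relation follows from Potter's bounds and the second from Fatou's lemma. The third holds because $r(t\log n)\asymp h_n$ for bounded $t$. Moreover, if $m\asymp\log n$ and $2^K\asymp h_n^{-2}$, then (2) gives

$$\varepsilon_n\asymp h_n\sum_{k=0}^K2^{k/2}r(2^km),\qquad\text{and hence}\qquad h_n^2+r(2^Km)\le C\varepsilon_n.\tag{4}$$

**Theorem 1.** *Let $\mu$ be any Borel probability measure on $\mathfrak F$. For $\mu$-almost every $x$ satisfying* (A1),

$$\liminf_{n\to\infty}\mathcal M_n(x)/\varepsilon_n^2>0 .$$

*If* (A3) *also holds, then for $\mu$-almost every such $x$ we have $\liminf_n\mathcal M_n^*(x)/\varepsilon_n^2>0$ almost surely.*

Let $(\psi_j)$ be an orthonormal basis of $\mathfrak F$. Let $\gamma$ be the law of

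$$Z=\sum_{j\ge1}\sigma_j\xi_j\psi_j,\qquad \sigma_j\asymp r(j)/\sqrt j,$$

where all $\sigma_j$ are positive and the $\xi_j$ are independent standard normal variables. Brownian motion in $L^2[0,1]$ is an example, with $r(t)=t^{-1/2}$.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a design $\mu\ge(1-\eta)\gamma$, equivalent to $\gamma$ and satisfying* (A3), *with the following properties at $\mu$-almost every $x$.*

(i) *Conditions* (A1) *and* (A2) *hold, and $\phi_x(th)/\phi_x(h)\to0$ as $h\to0$ for every $t\in(0,1)$.*

(ii) *We have $\mathcal M_n(x)\asymp\varepsilon_n^2$, and $\widetilde R(x)$ attains this order. Also $\mathcal M_n^*(x)=O_{\mathbb P}(\varepsilon_n^2)$.*

The limit in (i) is the form that assumption (H1) of [6] takes for designs of exponential type.

**Theorem 3.** *For the design $\gamma$ and $\gamma$-almost every $x$, we have $\mathcal M_n(x)\asymp\widetilde\varepsilon_n^{\,2}$, and $\widetilde R(x)$ attains this order. In probability, $\mathcal M_n^*(x)$ has the same order.*

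**Corollary 1.** *Suppose that $\alpha\ge2$ and $\mu$ is arbitrary, or that $\mu=\gamma$. For $\mu$-almost every $x$ satisfying* (A1) *and* (A2), *the following holds. For every Borel function $\beta$ with $C_1\|z-x\|\le|\beta(z)|\le C_2\|z-x\|$, where $C_1,C_2>0$, there is $\theta\in\mathfrak F$ such that no version of*

$$G_\theta(s)=\mathbb E[\langle\theta,X-x\rangle\mid\beta(X)=s]$$

*has the form $as+O(s^2)$ as $s\to0$.*

The condition on $\beta$ is that of (H3)(i) in [6]. Thus (H2) of [6] fails for a model in which $g_1$ and $g_2$ are affine near $x$, with slopes proportional to $\theta$. This does not contradict [6], where (H2) is assumed. It shows that at these points (H2) cannot be deduced from smoothness of $g_1$ and $g_2$.

### 3.1. Proof of Theorem 1

Call $w\in L^2(\mu)$ a *weight* if $\int w\,d\mu=1$ and $w=0$ outside $B(x,1)$. Put

$$J_\mu(w)=\Big\|\int w(z)(z-x)\,d\mu(z)\Big\|+\int|w(z)|\,\|z-x\|^2d\mu(z)+\frac{\|w\|_{L^2(\mu)}}{\sqrt n}.$$

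The first lemma adapts the classical duality between linear estimators and two-point lower bounds (see Donoho [10]).

**Lemma 1.** *Suppose that $\phi_x(1)>0$. Then:*

(i) *$\mathbb E\widehat J_n^{\,2}\le40\,J_\mu(w)^2$ for every weight $w$;*

(ii) *$\mathbb E[(\widetilde R(x)-R(x))^2\mid X_1,\dots,X_n]\le400\,\widehat J_n^{\,2}$ on $\mathcal P_x$;*

(iii) *$\mathcal M_n(x)\ge c\,\mathbb E\widehat J_n^{\,2}$, with $c$ absolute.*

Let $X_*$ be a point of $\{X_1,\dots,X_n\}$ nearest to $x$. We say that the sample *hides the value $\Delta$ at scale $h$* if $\min_id_i\ge h$ and some $\theta\in\mathfrak F$ satisfies

$$\|\theta\|\le1,\qquad|\langle\theta,X_i-X_j\rangle|\le h\|X_i-X_j\|\ \ (i,j\le n),\qquad\langle\theta,x-X_*\rangle\ge\Delta.\tag{5}$$

The sample is *$h$-separated* if $\|X_i-X_j\|\ge h$ for all $i\ne j$.

**Lemma 2.** *If the sample hides $\Delta\in(0,1]$ at scale $h>0$, then $\widehat J_n\ge\Delta/2$. If it is also $h$-separated, then $\mathcal M_n^*(x)\ge c\Delta^2$, with $c$ absolute.*

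**Lemma 3.** *For $\mu$-almost every $x$ satisfying* (A1), *there are deterministic sequences $h\asymp h_n$ and $\Delta\asymp\varepsilon_n$ such that, almost surely for all large $n$, the sample hides $\Delta$ at scale $h$. Under* (A3), *they can be chosen so that the sample is also $h$-separated for all large $n$, almost surely.*

By Lemmas 2 and 3, $\liminf_n\widehat J_n/\varepsilon_n\ge c$ almost surely. Almost every $x$ has $\phi_x(1)>0$, so Fatou's lemma and Lemma 1(iii) give the first assertion of Theorem 1. The second follows directly from Lemmas 2 and 3. ∎

### 3.2. Proof of Theorem 2

Let $P_M$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_M$. Call $x=\sum_j\sigma_j\zeta_j\psi_j$ *typical* if $M^{-1}\sum_{j\le M}\zeta_j^2\to1$. By the strong law of large numbers, $\gamma$-almost every point is typical. For such a point and all large $M$, using (2) for the last bound,

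$$\sum_{j\le M}\zeta_j^2\le2M,\qquad \frac M2\le\sum_{M<j\le2M}\zeta_j^2\le2M,\qquad\|x-P_Mx\|\le Cr(M).\tag{6}$$

We need some elementary Gaussian estimates. For a measure $\nu$, write $\nu_u$ for its translate by $u$.

**Lemma 4.** (i) *For some $c>0$ and all $t\ge1$, $\sup_y\gamma(B(y,c\,r(t)))\le e^{-t}$.*

(ii) *There is a constant $b_0$ with the following property. For typical $x$ and all large integers $m$, there is a probability measure $\nu\le e^{b_0m}\gamma$, carried by $B(x,Cr(m))$, such that $v=x-\int z\,d\nu(z)$ satisfies*

$$\|P_mv\|\le r(m),\qquad v-P_mv=x-P_mx .$$

(iii) *For any mixture of translates of $\gamma$, any $x$ and any $t\in(0,1)$, we have $\phi_x(th)/\phi_x(h)\to0$ as $h\to0$.*

**Lemma 5.** *Let $x$ be typical and let $b>0$ be fixed. Let $m$ be the largest power of two not exceeding $(\log n)/(4b)$, and take $\nu,v$ from Lemma* 4. *Let $v'=\sum_lc_lu_l$ be a finite sum with $\|u_l\|\le Cr(m)$. Suppose that $\nu$ and all the $\nu_{u_l}$ have $\mu$-densities of $L^2(\mu)$ norm at most $e^{bm}$. Then, for large $n$,*

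$$\big(\mathbb E\widehat J_n^{\,2}\big)^{1/2}\le C\|v-v'\|+C\Big(1+\sum_l|c_l|\Big)h_n^2 .$$

*The design.* For $m=2^i$ and integers $i,l\ge0$, let $V_{m,l}$ be the span of the $\psi_j$ with $lm<j\le(l+1)m$. Choose a $1/2$-net of its unit sphere with at most $5^m$ points, and let $\mathcal U_{m,l}$ be this net multiplied by $r(m)$. The convex hull of $\mathcal U_{m,l}$ contains the ball of radius $r(m)/2$ in $V_{m,l}$. Hence every $y\in V_{m,l}$ can be written as

$$y=\sum_{u\in\mathcal U_{m,l}}c_uu,\qquad\sum_u|c_u|\le\frac{2\|y\|}{r(m)}.\tag{7}$$

Draw $(i,l)$ with probability proportional to $(i+1)^{-2}(l+1)^{-2}$. Then draw $U$ uniformly from $\mathcal U_{2^i,l}$, independently of $Z$. Set

$$\mu=(1-\eta)\gamma+\eta\,\mathcal L(Z+U).$$

Each value of $U$ has finitely many nonzero coordinates, so $\mu$ is equivalent to $\gamma$. In particular, $\mu$-almost every point is typical.

Lemma 4(i) gives (A1) and (A3). Lemma 4(ii) with $m=\lfloor t/(2b_0)\rfloor$ gives (A2) at typical points. Together with Lemma 4(iii), this proves assertion (i).

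*The error.* Fix a typical $x$ and put $b=b_0+3$. Take $m=2^i$, $\nu$ and $v$ as in Lemma 5. Choose $K$ with $2^K\asymp h_n^{-2}$ and put $v'=P_{2^{K+1}m}v$. By (6) and (4),

$$\|v-v'\|\le Cr(2^Km)\le C\varepsilon_n .$$

Write $v'=\sum_{l<2^{K+1}}v_l$ with $v_l\in V_{m,l}$. Then $\|v_0\|\le r(m)$. For $0\le k\le K$, the Cauchy–Schwarz inequality and (6) give

$$\sum_{2^k\le l<2^{k+1}}\|v_l\|\le2^{k/2}\|x-P_{2^km}x\|\le C\,2^{k/2}r(2^km).$$

Applying (7) to each $v_l$, we obtain $v'=\sum_uc_uu$ with

$$\sum_u|c_u|\le2+\frac C{r(m)}\sum_{k=0}^K2^{k/2}r(2^km)\le C\,\frac{\varepsilon_n}{h_n^2}.$$

Since $2^K$ is at most a power of $m$, every vector $u$ used here satisfies, for large $n$,

$$\mathbb P(U=u)\ge c\,(i+1)^{-2}4^{-K}5^{-m}\ge e^{-2m}.$$

Thus $\nu_u\le e^{b_0m}\gamma_u\le\eta^{-1}e^{(b_0+2)m}\mu\le e^{bm}\mu$. Likewise $\nu\le e^{bm}\mu$.

Lemma 5 now gives $\mathbb E\widehat J_n^{\,2}\le C\varepsilon_n^2$. The upper bounds in (ii) follow from Lemma 1(ii) and Markov's inequality. The lower bound is Theorem 1. ∎

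### 3.3. Proof of Theorem 3

Fix a typical $x$.

*Upper bound.* Take $m,\nu,v$ as in Lemma 5, with $b$ to be chosen. For $t\ge1$, put

$$M=\lceil t\rceil m,\qquad v'=P_Mv,\qquad u=v'/\sqrt t.$$

Then $\|u\|\le Cr(m)$ and $\|v-v'\|\le Cr(t\log n)$. The squared Cameron–Martin norm of $u$ satisfies

$$|u|_\gamma^2=\sum_j\frac{\langle u,\psi_j\rangle^2}{\sigma_j^2}\le\frac1t\Big(\frac{r(m)^2}{\min_{j\le m}\sigma_j^2}+2M\Big)\le b_1m,$$

where $b_1$ depends only on $r$ and $(\sigma_j)$.

We have $\nu_u\le e^{b_0m}\gamma_u$ and $\|d\gamma_u/d\gamma\|_{L^2(\gamma)}=\exp(|u|_\gamma^2/2)$. Hence Lemma 5 applies with $b=b_0+b_1$ and the single coefficient $\sqrt t$. Optimizing over $t$ gives $\mathbb E\widehat J_n^{\,2}\le C\widetilde\varepsilon_n^{\,2}$. Lemma 1(ii) yields the upper bounds.

*Lower bound.* Let $M$ be the smallest integer $M\ge\log n$ with $r(M)\le h_n^2\sqrt{M/\log n}$. For large $n$, the integer $\lceil\log n\rceil$ does not satisfy this inequality. By minimality and (2), the two sides are therefore comparable, and so $r(M)\ge c\widetilde\varepsilon_n$. Put

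$$\theta=c_0\frac{r(M)}M\sum_{M<j\le2M}\frac{\zeta_j}{\sigma_j}\psi_j .$$

By (6), $\|\theta\|\le Cc_0$ and $\langle\theta,x\rangle\ge c_0r(M)/2$. Each $\langle\theta,X_i\rangle$ is centered normal with variance at most

$$2c_0^2r(M)^2/M\le2c_0^2h_n^4/\log n.$$

Hence $\mathbb P(|\langle\theta,X_i\rangle|>4c_0h_n^2)\le2n^{-4}$.

Let $h=c\,r(4\log n)$, with $c$ from Lemma 4(i). Any two of the points $x,X_1,\dots,X_n$ lie within distance $h$ with probability at most $n^{-4}$. By the Borel–Cantelli lemma, almost surely for large $n$, all these distances exceed $h$ and $\max_{i\le n}|\langle\theta,X_i\rangle|\le4c_0h_n^2$.

Choose $c_0$ so small that $\|\theta\|\le1$ and $8c_0h_n^2\le h^2$. Then (5) holds with

$$\Delta=c_0\big(r(M)/2-4h_n^2\big)\ge c\widetilde\varepsilon_n,$$

where we used (3). Lemma 2, Fatou's lemma and Lemma 1(iii) complete the proof. ∎

**Remark 2.** The lower bounds do not extend to the unconditional error over $\mathcal P^*$. In the upper bound above, take for $t$ a power of $\log n$ such that $\|v-v'\|\le h_n^2$. Let $w$ be the $\gamma$-density of $\nu+\sqrt t(\nu_u-\nu)$. If $\nabla g$ is bounded and Lipschitz, then for $z\in B(x,Cr(m))$,

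$$\sqrt t\,\big(g(z+u)-g(z)\big)=\langle\nabla g(x),v'\rangle+O(h_n^2).$$

It follows that $\int wg\,d\gamma=g(x)+O(h_n^2)$. Also $\|w\|_{L^2(\gamma)}^2/n\le9t\,n^{-1/2}$. So the ratio of the statistics $\Pi(n^{-1}\sum_iw(X_i)Y_i^{-\lambda})$, $\lambda=1,2$, which uses $\gamma$, has unconditional quadratic error $O(h_n^4)$ on $\mathcal P^*$.

### 3.4. Proof of Corollary 1

By (3) and Theorems 1 and 3, we may assume that $\mathcal M_n(x)/h_n^4\to\infty$. Take $c,C$ from (A1) and (A2). Put $t=\frac12\log n$ and $s_1=C_2Cr(t)$. Then $A_1=\{|\beta|\le s_1\}$ has measure at least $n^{-1/2}$.

By regular variation, there is $\kappa\in(0,1)$ such that $c\,r(\kappa t)\ge2s_1/C_1$ for large $n$. With $s_2=C_2Cr(\kappa t/2)$, we have

$$\mu(|\beta|\le2s_1)\le e^{-\kappa t},\qquad\mu(|\beta|\le s_2)\ge e^{-\kappa t/2}.$$

So one of the two sets $\{2s_1<\pm\beta\le s_2\}$, say $A_2$, has measure at least $n^{-1/2}$ for large $n$. Let $\bar\beta_i$ be the mean of $\beta$ on $A_i$, and put

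$$w_n=\frac{\bar\beta_2}{\bar\beta_2-\bar\beta_1}\frac{\mathbf 1_{A_1}}{\mu(A_1)}-\frac{\bar\beta_1}{\bar\beta_2-\bar\beta_1}\frac{\mathbf 1_{A_2}}{\mu(A_2)}.$$

This weight is a function of $\beta$ and vanishes outside a ball of radius $O(h_n)$ about $x$. It satisfies

$$\int w_n\beta\,d\mu=0,\qquad\int|w_n|\,d\mu\le3,\qquad\|w_n\|_{L^2(\mu)}\le3n^{1/4}.$$

Suppose that every $G_\theta$ has the stated form, and let $y_n=\int w_n(z)(z-x)\,d\mu(z)$. Then $\langle\theta,y_n\rangle=\int w_nG_\theta(\beta)\,d\mu=O(h_n^2)$ for each $\theta$. The uniform boundedness principle gives $\|y_n\|=O(h_n^2)$. Hence $J_\mu(w_n)=O(h_n^2)$, and Lemma 1 gives $\mathcal M_n(x)=O(h_n^4)$, a contradiction. ∎

## 4. Appendix

For a Borel function $f$ with $|f|\le1/4$, let $Q_f$ be the model in which $Y=2$ with conditional probability $\pi=\frac12+f(X)$, and $Y=1$ otherwise. In this model,

$$g_1=1-\frac\pi2,\qquad g_2=1-\frac{3\pi}4,\qquad R=\frac{4-2\pi}{4-3\pi}.$$

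Since $dR/d\pi\ge1/4$, the values of $R(x)$ under $Q_f$ and $Q_0$ differ by at least $|f(x)|/4$. The Kullback–Leibler divergence of the $n$-sample under $Q_f$ from that under $Q_0$ is at most $4n\int f^2d\mu$.

### 4.1. Proof of Lemma 1

(i) Put $a_i=w(X_i)/n$. Since $d_i\le1$ whenever $a_i\ne0$, each of the three terms of $J(a)$ has second moment at most $J_\mu(w)^2$. Thus $\mathbb EJ(a)^2\le9J_\mu(w)^2$.

By Chebyshev's inequality, $\mathbb P(\sum a_i<1/2)\le4J_\mu(w)^2$. Outside this event, dividing $a$ by $\sum a_i$ shows that $\widehat J_n\le2J(a)$. This gives (i).

(ii) Given the covariates, the bias of $\sum\widehat a_iY_i^{-\lambda}$ as an estimator of $g_\lambda(x)$ is bounded by the sum of the first two terms of $J(\widehat a)$. Its standard deviation is bounded by the third. The projection $\Pi$ does not increase the error and leaves an error of at most 1. Finally, the partial derivatives of $(y_1,y_2)\mapsto y_1/y_2$ on $[1/4,1]^2$ are bounded by 4 and 16.

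(iii) For a Borel function $f$ on $B=B(x,1)$, let $p(f)$ be the infimum of the numbers $\ell\ge0$ such that, for some $\theta$ with $\|\theta\|\le \ell$,

$$|f(z)-f(x)-\langle\theta,z-x\rangle|\le \ell\|z-x\|^2\quad\text{on }B.$$

This is a seminorm on the vector space $\mathcal V=\{f:p(f)<\infty\}$. Put $q(f)=\sqrt n\,\|f\|_{L^2(B,\mu)}$ and

$$\omega=\sup\{f(x):p(f)+q(f)<1\}.$$

Constant functions show that $\omega>0$. Also $\omega<\infty$, because $|f-f(x)|\le2p(f)$ on $B$ and $\mu(B)>0$.

On the diagonal of $\mathcal V\times L^2(B,\mu)$, the functional $(f,f)\mapsto f(x)$ is dominated by the seminorm $(f,f')\mapsto\omega\,(p(f)+q(f'))$. The Hahn–Banach and Riesz theorems therefore give a Borel function $w$ on $B$ with

$$\|w\|_{L^2(B,\mu)}\le\omega\sqrt n,\qquad\Big|f(x)-\int_B wf\,d\mu\Big|\le\omega\,p(f)\quad(f\in\mathcal V).$$

Taking $f=1$ shows that $w$, extended by zero, is a weight. Next take

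$$f(z)=\langle\theta,z-x\rangle+\operatorname{sign}(w(z))\|z-x\|^2,\qquad\|\theta\|\le1.$$

This shows that the first two terms of $J_\mu(w)$ have sum at most $\omega$. So $J_\mu(w)\le2\omega$, and (i) gives

$$\mathbb E\widehat J_n^{\,2}\le160\min(1,\omega)^2.$$

Now choose $f$ with $p(f)+q(f)<1$ and $f(x)=\frac12\min(1,\omega)$, and extend it by zero. Then $|f|\le3$, and for some $\theta$ with $\|\theta\|\le1$,

$$|f(z)-f(x)-\langle\theta,z-x\rangle|\le2\|z-x\|^2\quad\text{on }\mathfrak F.$$

Hence $Q_0$ and $Q_{f/12}$ belong to $\mathcal P_x$. Their divergence is at most $1/36$, and their values of $R(x)$ differ by at least $\min(1,\omega)/96$. Le Cam's two-point bound [20, Theorem 2.2] gives $\mathcal M_n(x)\ge c\min(1,\omega)^2$. ∎

### 4.2. Proof of Lemma 2

After shrinking $\theta$, we may assume that $\langle\theta,x-X_*\rangle=\Delta$. Since $\|X_i-X_*\|\le2d_i$ and $h\le d_i$, (5) gives

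$$|\langle\theta,X_i-X_*\rangle|\le2d_i^2.\tag{8}$$

If $\sum a_i=1$, then

$$\Delta=\sum_ia_i\langle\theta,X_i-X_*\rangle-\Big\langle\theta,\sum_ia_i(X_i-x)\Big\rangle\le2J(a).$$

This proves the first assertion.

For the second, we use a special case of the extension theorem of Wells [21]; see also [1]. *Let $F$ be a real function on a finite subset $A$ of a Hilbert space. Suppose that, for a fixed vector $\theta$,*

$$|F(y)-F(z)-\langle\theta,y-z\rangle|\le \ell\|y-z\|^2\qquad(y,z\in A).$$

*Then $F$ extends to a differentiable function on the whole space whose gradient equals $\theta$ on $A$ and is $C\ell$-Lipschitz, with $C$ absolute.*

Take $A=\{x,X_1,\dots,X_n\}$, $F(x)=\Delta$ and $F(X_i)=0$. The hypothesis holds with $\ell=2$. For the pairs $(x,X_i)$ it is (8). For the pairs $(X_i,X_j)$ it follows from (5) and separation.

On $B(x,1)$, the extension and its gradient are bounded by absolute constants. Multiply the extension by a fixed smooth function of $\|z-x\|^2$ that equals 1 at $x$ and vanishes outside $B(x,1)$, and then by a small absolute constant. We obtain $f$ with

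$$Q_f\in\mathcal P^*,\qquad f(X_1)=\dots=f(X_n)=0,\qquad f(x)\ge c\Delta.$$

Given the covariates, the responses have the same law under $Q_f$ and $Q_0$, while the values of $R(x)$ differ by at least $c\Delta/4$. Therefore $\mathcal M_n^*(x)\ge(c\Delta/8)^2$. ∎

### 4.3. Proof of Lemma 3

We use the majorizing measure theorem [19, Theorem 2.4.1] in the following form. *There is an absolute constant $L$ such that every compact subset $T$ of a Euclidean space has nonempty subsets $T^{(k)}$, $k\ge0$, with $|T^{(k)}|\le2^{2^k}$ and*

$$\sup_{y\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(y,T^{(k)})\le L\,\mathbb E\sup_{y\in T}\langle\xi,y\rangle,$$

*where $\xi$ is a standard Gaussian vector.*

*Step 1: uniform constants.* For integers $N\ge1$, define the increasing Borel sets

$$E_N=\big\{x:\ \phi_x(r(2^k)/N)\le\exp(-8\cdot2^k)\text{ for all integers }k\ge N\big\}.$$

By (2), their union contains every point satisfying (A1). Fix $N$ and let $n$ be large. Let $m$ be the power of two with $\log n\le m<2\log n$, and put

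$$\rho_k=\frac{r(2^km)}{2N},\qquad h=\rho_0.$$

A ball of radius $\rho_k$ that meets $E_N$ lies in a ball of radius $2\rho_k$ centered in $E_N$. Hence

$$\mu\big(E_N\cap B(y,\rho_k)\big)\le\exp(-8\cdot2^km)\qquad(y\in\mathfrak F,\ k\ge0).\tag{9}$$

Let $K$ be the largest integer with $2^K\le h^{-2}$, and set

$$S=\frac1{2L+4}\sum_{k=0}^K2^{k/2}\rho_k,\qquad\Delta=Sh.$$

Then $h\asymp h_n$, and $\Delta\asymp\varepsilon_n$ by (4).

*Step 2: the directions of the sample.* Fix $X_1,\dots,X_n$. Let $T$ be the convex hull of $0$ and the unit vectors $(X_i-X_j)/\|X_i-X_j\|$, for $X_i\ne X_j$. It is the convex hull of at most $n^2$ vectors of norm at most 1, so

$$\mathbb E\sup_{y\in T}\langle\xi,y\rangle\le\sqrt{2\log n^2}\le2\sqrt m .$$

Put $T_k=T^{(k+\log_2m)}$. Then

$$|T_k|\le\exp(2^km),\qquad\sum_{k\ge0}2^{k/2}\operatorname{dist}(y,T_k)\le2L\quad(y\in T).\tag{10}$$

*Step 3: these directions approximate few points.* Define

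$$\Gamma_n=\bigcup_{i\le n}B(X_i,h)\ \cup\ \bigcup_{i\le n}\big(X_i+ST+B(0,Sh)\big).$$

Suppose that $x\in X_i+ST+B(0,Sh)$. Since $\sum_{k\le K}2^{k/2}\le4/h$, (10) gives

$$\sum_{k=0}^K2^{k/2}\operatorname{dist}(x,X_i+ST_k)\le2LS+4S=\sum_{k=0}^K2^{k/2}\rho_k .$$

So for some $k\le K$, the point $x$ lies within $\rho_k$ of the finite set $X_i+ST_k$. By (9) and (10),

$$\mu(E_N\cap\Gamma_n)\le ne^{-8m}+n\sum_{k\ge0}\exp(-7\cdot2^km)\le3n^{-6}.$$

This holds for every sample. The relation $x\in\Gamma_n$ is Borel in $(x,X_1,\dots,X_n)$ and does not involve the choice of the $T_k$. By Fubini's theorem and the Borel–Cantelli lemma, for $\mu$-almost every $x\in E_N$, almost surely $x\notin\Gamma_n$ for all large $n$.

*Step 4: separation.* Let $x\notin\Gamma_n$. Then $\min_id_i>h$, and $(x-X_*)/S$ lies outside the closed convex set $T+B(0,h)$. Hence there is $\theta\ne0$ with

$$\frac{\langle\theta,x-X_*\rangle}S>\max_{y\in T}\langle\theta,y\rangle+h\|\theta\|.$$

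Normalize $\theta$ so that the right side equals $h$. Both of its terms are nonnegative, so $\|\theta\|\le1$ and $\max_{y\in T}\langle\theta,y\rangle\le h$. Also $\langle\theta,x-X_*\rangle>Sh=\Delta$. Since $T$ is symmetric, this is (5).

Finally, assume (A3). For $N$ and $n$ large enough, (2) gives $\mathbb P(\|X_1-X_2\|\le h)\le e^{-8m}$. The sample then fails to be $h$-separated with probability at most $n^{-6}$, and the Borel–Cantelli lemma applies again. Taking the union over $N$ completes the proof. ∎

### 4.4. Proof of Lemma 4

(i) Let $M=\lceil t\rceil$. The coordinates of $Z$ with indices $M<j\le2M$ have a joint density bounded by $(C\sqrt M/r(M))^M$. A ball of radius $\rho$ in $\mathbb R^M$ has volume at most $(C\rho/\sqrt M)^M$. Therefore $\gamma(B(y,\rho))\le(C\rho/r(t))^M$ for all $y$. Take $\rho=r(t)/(eC)$.

(ii) By (2), $\mathbb E\|Z-P_mZ\|^2\le Cr(m)^2$. Choose $C_0$ so that $\|Z-P_mZ\|\le C_0r(m)$ with probability at least $1/2$, for all $m$. Let $\nu$ be $\gamma$ conditioned on

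$$A=\{z:\ \|P_m(z-x)\|\le r(m),\ \|z-P_mz\|\le C_0r(m)\}.$$

By (6), $A\subset B(x,Cr(m))$. The two conditions defining $A$ are independent under $\gamma$, and the second is symmetric. Thus $z-P_mz$ has $\nu$-mean zero, and the assertions about $v$ follow.

It remains to bound $\gamma(A)$ from below. For $j\le m$, put $\delta_j=\min\{1,r(m)/(\sigma_j\sqrt m)\}$. By (2), $\delta_j\ge c(j/m)^C$. The first condition defining $A$ holds when $|\xi_j-\zeta_j|\le\delta_j$ for all $j\le m$, and

$$\mathbb P(|\xi_j-\zeta_j|\le\delta_j)\ge c\,\delta_je^{-\zeta_j^2}.$$

Using (6) and $m!\ge(m/e)^m$, we obtain

$$\gamma(A)\ge\tfrac12\,c^m\big(m!/m^m\big)^Ce^{-2m}\ge e^{-b_0m}.$$

(iii) Fix an integer $d$ and let $\rho\le h$. For $y\in P_d\mathfrak F$, the density of $P_dZ-y$ at a point $u$ with $\|u\|\le h$ is $c_ye^{\langle a_y,u\rangle}$ times a factor in $[e^{-C_dh^2},1]$. Here $C_d$ does not depend on $y$. For every $a\in\mathbb R^d$,

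$$\int_{\|u\|\le t\rho}e^{\langle a,u\rangle}du=t^d\int_{\|u\|\le\rho}\cosh(t\langle a,u\rangle)\,du\le t^d\int_{\|u\|\le\rho}e^{\langle a,u\rangle}du .$$

Consequently, uniformly in $y$,

$$\mathbb P(\|P_dZ-y\|\le t\rho)\le t^de^{C_dh^2}\,\mathbb P(\|P_dZ-y\|\le\rho).$$

Condition on the translation and on the remaining coordinates. Since $\sqrt{t^2h^2-s}\le t\sqrt{h^2-s}$ for $0\le s\le t^2h^2$, we get $\phi_x(th)\le t^de^{C_dh^2}\phi_x(h)$. Let $h\to0$ and then $d\to\infty$. ∎

### 4.5. Proof of Lemma 5

Put $\Lambda=1+2\sum_l|c_l|$, and let $w$ be the $\mu$-density of the signed measure

$$\nu+\sum_lc_l(\nu_{u_l}-\nu).$$

This measure has total mass 1 and total variation at most $\Lambda$, and it is carried by $B(x,Cr(m))$. Hence $w$ is a weight for large $n$. Moreover,

$$\int w(z)(z-x)\,d\mu(z)=v'-v,\qquad\|w\|_{L^2(\mu)}\le\Lambda e^{bm}\le\Lambda n^{1/4}.$$

Since $r(m)\asymp h_n$ and $n^{-1/4}=o(h_n^2)$, we have $J_\mu(w)\le\|v-v'\|+C\Lambda h_n^2$. The result follows from Lemma 1(i). ∎

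## References

1. D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.*, **274** (2018), 3003-3032.

2. A. Baíllo and A. Grané, Local linear regression for functional predictor and scalar response, *J. Multivariate Anal.*, **100** (2009), 102-111.

3. J. Barrientos-Marin, F. Ferraty and P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Statist.*, **22** (2010), 617-632.

4. A. Berlinet, A. Elamine and A. Mas, Local linear regression for functional data, *Ann. Inst. Statist. Math.*, **63** (2011), 1047-1075. Preprint arXiv:0710.5218.

5. K. Bertin and N. Klutchnikoff, A minimax theory for pointwise density estimation on geometrically complex domains, arXiv:2611.38359 (2026).

6. O. Bouanani, M. Rachdi and S. Rahmani, High dimensional statistics: quadratic error in the local linear estimation of the relative regression, *Bull. Inst. Math. Acad. Sinica (N.S.)*, **17** (2022), No. 2, 235-248.

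7. B. Carl, Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces, *Ann. Inst. Fourier*, **35** (1985), No. 3, 79-118.

8. G. Chagny and A. Roche, Adaptive estimation in the functional nonparametric regression model, *J. Multivariate Anal.*, **146** (2016), 105-118.

9. J. Demongeot, A. Hamie, A. Laksaci and M. Rachdi, Relative-error prediction in nonparametric functional statistics: theory and practice, *J. Multivariate Anal.*, **146** (2016), 261-268.

10. D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.*, **22** (1994), 238-270.

11. J. Fan, Local linear regression smoothers and their minimax efficiencies, *Ann. Statist.*, **21** (1993), 196-216.

12. F. Ferraty, A. Mas and P. Vieu, Nonparametric regression on functional data: inference and practical aspects, *Aust. N. Z. J. Stat.*, **49** (2007), 267-286.

13. F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis: Theory and Practice*, Springer, New York, 2006.

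14. A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, *Electron. J. Stat.*, **6** (2012), 1745-1778.

15. A. Meister, Optimal classification and nonparametric regression for functional data, *Bernoulli*, **22** (2016), 1729-1744.

16. H. Park and L. A. Stefanski, Relative-error prediction, *Statist. Probab. Lett.*, **40** (1998), 227-236.

17. J. Roll, A. Nazin and L. Ljung, Nonlinear system identification via direct weight optimization, *Automatica*, **41** (2005), 475-490.

18. J. Sacks and D. Ylvisaker, Linear estimation for approximately linear models, *Ann. Statist.*, **6** (1978), 1122-1137.

19. M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, Heidelberg, 2014.

20. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

21. J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geometry*, **8** (1973), 135-152.
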